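# Universal Boosting Variational Inference Needs Exponentially Many Components for a Mixture of Two Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal boosting variational inference (UBVI) approximates the square root of a target density by a nonnegative combination of square roots of simple densities. It was introduced with a dimension-independent $O(1/N)$ bound on the squared Hellinger error after $N$ steps. We show that this bound fails even for a mixture of two concentric spherical Gaussians in $\mathbb R^d$. Any approximation of the UBVI form, with arbitrary Gaussian or mean-field components, needs exponentially many terms to reach a fixed accuracy. For Gaussian components we determine the cost exactly. We compute the limiting error after $e^{Rd}$ steps for every spherically symmetric target with a limiting thin-shell profile, and show that UBVI is optimal on this scale. For the two-Gaussian target, accuracy $\epsilon$ takes $\big((\tfrac{e^2}{2\pi^2}+o(1))\log\tfrac1\epsilon\big)^{d/4}$ components as $d\to\infty$ and then $\epsilon\to0$. A mixture of $d$ Gaussians is exponentially hard even when all log-concave components are allowed. In contrast, signed weights give a dimension-free bound for every fixed number of target components.

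## 1 Introduction

Variational inference replaces an intractable posterior by the closest member of a tractable family, so its accuracy is limited by that family. Boosting variational inference [2–5] addresses this by growing a mixture one component at a time. Whether this is practical depends on how many components are needed. A minimal requirement is that a target which is itself a short mixture should be approximated by a short one.

Campbell and Li [1] proposed *universal boosting variational inference* (UBVI), which boosts the square root of the density. The Hellinger distance then becomes a Hilbert space norm, and the greedy step needs neither regularization nor the normalization constant. Their convergence theorem states an $O(1/N)$ rate with a constant controlled by the quality of the first component. But UBVI searches over squares of sums, while a mixture is a sum of squares. The cost of passing from one form to the other was not examined.

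In this paper we show that this cost is exponential in the dimension for a mixture of just two Gaussians. The obstruction lies in the form of the approximation, so better optimization cannot remove it. It contradicts the rate stated in [1], and we give a valid guarantee in its place. We then find the exact high-dimensional tradeoff between the number of components and the error. Finally, we show that log-concave components do not remove the exponential cost for Gaussian mixtures, that the error can be driven close to its maximum, and that the nonnegativity of the weights is essential to the two-Gaussian lower bound.

## 2 Background: boosting with square-root densities

The Hellinger distance between densities on $\mathbb R^d$ is given by
$$H^2(p,q)=\tfrac12\|\sqrt p-\sqrt q\|_2^2=1-\langle\sqrt p,\sqrt q\rangle .$$
A component family $\mathcal H$ is a set of square roots of densities. Let $\mathcal S_N(\mathcal H)$ consist of the functions $g=\sum_{j=1}^N\lambda_jh_j$ with $h_j\in\mathcal H$, $\lambda_j\ge0$ and $\|g\|_2=1$. The best affinity and the best error with $N$ components are
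$$A_N(p,\mathcal H)=\sup_{g\in\mathcal S_N(\mathcal H)}\langle\sqrt p,g\rangle,\qquad \operatorname{err}_N(p,\mathcal H)=\sqrt{1-A_N(p,\mathcal H)}.$$
Since $\langle h_i,h_j\rangle\ge0$, every $g\in\mathcal S_N(\mathcal H)$ has $\sum_j\lambda_j^2\le1$, and therefore
$$\textstyle\sum_j\lambda_j\le\sqrt N.\tag{1}$$

We use three families:

- $\mathcal H_{\rm G}$ comes from the Gaussians with arbitrary mean and nonsingular covariance.
- $\mathcal H_{\rm prod}$ comes from the densities that factorize in some orthonormal basis. The factors are arbitrary, and the basis may differ between components.
- $\mathcal H_{\rm lc}$ comes from the log-concave densities.

Both of the last two contain $\mathcal H_{\rm G}$. Lower bounds pass to subfamilies, including the diagonal Gaussians used in the experiments of [1].

Write $f=\sqrt p$. UBVI starts from $\bar g_0=0$ and chooses $g_{n+1}\in\mathcal H$ to maximize the score
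$$S_n(h)=\frac{\langle f-\langle f,\bar g_n\rangle\bar g_n,\;h\rangle}{\sqrt{1-\langle h,\bar g_n\rangle^2}},$$
where $S_n(\bar g_n)=0$. It then takes $\bar g_{n+1}$ to be the unit-norm nonnegative combination of $g_1,\dots,g_{n+1}$ closest to $f$. The output after $N$ steps is $q_N=\bar g_N^2$.

For Gaussian components and exact optimization, the theorem in [1, Section 3.1], together with the estimate of its constant given there, would imply
$$H^2(p,q_N)\le\frac{4}{A_1(p,\mathcal H_{\rm G})^2\,(N-1)}.\tag{2}$$
The gap is in the descent lemma of [1, Appendix B.3]. That lemma bounds $\langle r,r+e\rangle$ from below, where $r$ is the current residual and $e$ is the error of a fixed approximation of the target. It treats $e$ antiparallel to the target as the worst case. The worst case is in fact $e$ antiparallel to $r$, which gives no progress once $\|r\|_2\le\|e\|_2$.

What remains true is that UBVI competes with the best approximation of its own form.

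**Proposition 1.** *Suppose $A_1(p,\mathcal H)>0$, the first component maximizes $S_0$, and each later component attains at least a fraction $1-\delta>0$ of the supremum of the score whenever that supremum is positive. Then for all $K,N\ge1$,*
$$\langle f,\bar g_N\rangle^2\ge A_K(p,\mathcal H)^2-\frac{4K}{(1-\delta)^2N}.$$

This combines (1) with the standard analysis of greedy approximation [6]; see [7, 8] for conic and geodesic versions. From now on, UBVI means a run satisfying these hypotheses with a fixed $\delta<1$.

## 3 The cost of UBVI in high dimensions

### 3.1 Lower bound and limiting error curve

For $d\ge3$, consider the target
$$p_d^\star=\tfrac12\,\mathcal N\big(0,(1-\sqrt{2/d})I_d\big)+\tfrac12\,\mathcal N\big(0,(1+\sqrt{2/d})I_d\big).$$
Either of its components has affinity at least $1/\sqrt2$ with $p_d^\star$. So (2) would give squared error at most $8/(N-1)$ in every dimension.

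**Theorem 2.** *For every $C>0$ there is $c>0$ such that, for all sufficiently large $d$ and all $N\le e^{Cd}$,*
$$\operatorname{err}_N(p_d^\star,\mathcal H_{\rm G})\ge\operatorname{err}_N(p_d^\star,\mathcal H_{\rm prod})\ge c.$$

For Gaussian components we can identify the limiting error, and do so for a whole class of targets. Let $\phi_d$ be the standard Gaussian density on $\mathbb R^d$. Put $\phi=\phi_1$, and write $\langle\cdot,\cdot\rangle_\phi$ and $\|\cdot\|_\phi$ for the inner product and norm of $L^2(\phi)$. Define the shell coordinate
$$Y(x)=\frac{|x|^2-d}{\sqrt{2d}}.$$
We say that spherically symmetric densities $p_d$ *have profile $P$* if the density $P_d$ of $Y$ under $p_d$ converges to $P$ in $L^1(\mathbb R)$. The profile of $\phi_d$ is $\phi$. The profile of $p_d^\star$ is $P^\star=\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$.

For $v\in(0,1)$, define the cone
$$\mathcal C_v=\{G\in L^2(\phi):\ G\phi=\mathcal N(0,v^2)*\mu\text{ for some finite measure }\mu\ge0\}.$$
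With $F=\sqrt{P/\phi}$, set
$$\mathcal E_P(v)=\inf_{G\in\mathcal C_v,\ \|G\|_\phi=1}\frac{\|F-G\|_\phi}{\sqrt2},\qquad R(v)=\frac{1-v}{2}-\frac12\log\big(v(2-v)\big).$$
On $(0,1)$, the function $R$ decreases continuously and strictly from $\infty$ to $0$. The next theorem therefore covers every positive exponential growth rate.

**Theorem 3.** *Suppose $p_d$ has profile $P$ and $d^{-1}\log N_d\to R(v)$ for some $v\in(0,1)$. Let $q_{N_d}$ be the output of UBVI on $p_d$ with family $\mathcal H_{\rm G}$. Then*
$$\lim_{d\to\infty}\operatorname{err}_{N_d}(p_d,\mathcal H_{\rm G})=\lim_{d\to\infty}H(p_d,q_{N_d})=\mathcal E_P(v).$$

Thus $e^{dR(v)}$ full-covariance components have exactly the power of a one-dimensional Gaussian location mixture with bandwidth $v$. For $P^\star$, this one-dimensional problem can be solved asymptotically.

**Theorem 4.** *As $v\to0$, we have $v^2\log\mathcal E_{P^\star}(v)\to-\pi^2/2$. Let $N_d(\epsilon)$ be the least $N$ with $\operatorname{err}_N(p^\star_d,\mathcal H_{\rm G})\le\epsilon$. Then both $\liminf_d N_d(\epsilon)^{4/d}$ and $\limsup_d N_d(\epsilon)^{4/d}$ equal*
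$$\Big(\frac{e^2}{2\pi^2}+o(1)\Big)\log\frac1\epsilon\qquad\text{as }\epsilon\to0.$$
*The same holds for the number of steps UBVI takes to reach error $\epsilon$.*

The proofs are in Appendices A.2 and A.3 and have three main steps. First, Lemma 5 turns any approximation into a mixture of densities with small Rényi divergence from $\phi_d$. Second, such densities cannot localize $Y$ below a certain width, and a random construction attains that width. Third, the function $\sqrt{P^\star/\phi}\propto\sqrt{\cosh y}$ has branch points at $\pm i\pi/2$, which keep it at positive distance from every $\mathcal C_v$. These branch points are created by the square root.

The closest earlier separations concern probabilistic circuits. Building on Glasser et al. [9], Loconte, Mengel and Vergari [10] give a monotone circuit of size $O(d)$ that needs size $2^{\Omega(\sqrt d)}$ as the square of a real structured circuit. Wang and Van den Broeck [11] independently prove a similar separation. Those bounds allow signed weights and depth, but they concern exact representation of targets with a growing number of terms. Ours uses the nonnegative weights of UBVI, holds at constant error with two terms, and has a matching upper bound. Ma, Wu and Yang [12] determine the order needed to approximate one-dimensional Gaussian location mixtures by finite ones. Our target is already a finite mixture, so its cost has a different source.

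### 3.2 Gaussian components on a thin shell

For a density $\nu$ on $\mathbb R^d$, let $D_2(\nu)=\log\int\nu^2/\phi_d$ be its order-two Rényi divergence from $\phi_d$.

**Lemma 5.** *If $g=\sum_j\lambda_jh_j\in\mathcal S_N(\mathcal H)$, then*
$$g\sqrt{\phi_d}=\sum_{j\in J}\omega_j\nu_j+\varrho,$$
*where $\omega_j\ge0$, $\sum_{j\in J}\omega_j\le1$ and $\|\varrho\|_1\le d^{-1/2}$. Each $\nu_j$ is a density proportional to $h_j\sqrt{\phi_d}$ and satisfies $D_2(\nu_j)\le\log(dN)$.*

*Proof.* Put $a_j=\langle h_j,\sqrt{\phi_d}\rangle$, $\nu_j=h_j\sqrt{\phi_d}/a_j$ and $\omega_j=\lambda_ja_j$. Then $D_2(\nu_j)=-2\log a_j$ and $\sum_j\omega_j=\langle g,\sqrt{\phi_d}\rangle\le1$. Let $J=\{j:a_j\ge(dN)^{-1/2}\}$. By (1), the remaining terms have total mass at most $d^{-1/2}$. ∎

Discarding light terms so that the rest have small entropy deficit is a familiar step in lower bounds for nonnegative factorizations [13]. Here $\nu_j$ is Gaussian, a rotated product, or log-concave whenever $h_j^2$ is.

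For $\mathcal H_{\rm G}$, the densities proportional to some $h\sqrt{\phi_d}$ are exactly the Gaussians whose covariance eigenvalues $s_i$ lie in $(0,2)$. Let $\nu$ be one of them, with mean coordinates $m_i$ in its eigenbasis. Gaussian integration gives
$$D_2(\nu)=\sum_{i=1}^d\Big[-\frac12\log\big(s_i(2-s_i)\big)+\frac{m_i^2}{2-s_i}\Big].\tag{3}$$
The mean and variance of $Y$ under $\nu$ are
$$b=\frac{\sum_i s_i+|m|^2-d}{\sqrt{2d}},\qquad\sigma^2=\frac1d\sum_i(s_i^2+2s_im_i^2).$$
Let $\bar s$ be the average of the $s_i$, and extend $R$ to $(0,2)$ by the same formula. Jensen's inequality and $1/(2-s_i)\ge1/2$ give
$$\frac{D_2(\nu)}d\ge R(\bar s)+\frac b{\sqrt{2d}},\qquad\sigma\ge\bar s.\tag{4}$$

This explains the form of $R$. A component that sits on the shell and has divergence at most $dR(v)$ must spread $Y$ over a width of about $v$ or more. Near equality holds for a flat Gaussian that has negligible variance along its mean and variance $v$ in all orthogonal directions. The upper bound in Theorem 3 uses randomly oriented components of this shape.

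## 4 Other component families, targets, and weights

One might hope to avoid the exponential cost by using richer components. The next result rules this out for every log-concave family, including Gaussians truncated to arbitrary convex sets. Let
$$p_d^\circ=\frac1d\sum_{i=1}^d\mathcal N\big(0,\ I_d-(1-d^{-2})e_ie_i^T\big).$$
This is a spike-and-slab density in which one uniformly chosen coordinate is the spike.

**Theorem 6.** *There is $c>0$ such that $\operatorname{err}_N(p_d^\circ,\mathcal H_{\rm lc})\ge c$ for all sufficiently large $d$ and all $N\le e^{cd}$.*

The constants obtained in Theorems 2 and 6 are small. They can be amplified by taking products.

**Proposition 7.** *Let $\mathcal H$ be $\mathcal H_{\rm G}$ or $\mathcal H_{\rm lc}$, in the appropriate dimension. For every density $p$ and all integers $r,M,N\ge1$,*
$$A_M(p^{\otimes r},\mathcal H)\le A_N(p,\mathcal H)^r+r\sqrt{M/N}.$$

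Fix $r$ and apply this to $p_d^\star$ with $N=\lfloor e^{2d}\rfloor$. The product is a mixture of $k=2^r$ centered diagonal Gaussians. By Theorem 2, there is an absolute $c>0$ such that for large $d$,
$$k^{-1/2}\le A_M\big((p_d^\star)^{\otimes r},\mathcal H_{\rm G}\big)\le k^{-c}\qquad\text{for all }1\le M\le e^d.$$
The left inequality comes from using one mixture component. So for large fixed $k$, the Hellinger distance stays close to its maximum value $1$ for exponentially many steps. In the same way, Theorem 6 gives mixtures of polynomially many Gaussians with this property for $\mathcal H_{\rm lc}$.

Finally, the dependence on dimension disappears if the weights may be negative.

**Proposition 8.** *For every $k$ and $\epsilon\in(0,1)$ there is $N(k,\epsilon)$ with the following property. For every mixture $p$ of $k$ Gaussians in any dimension, some unit-norm real linear combination $g$ of $N(k,\epsilon)$ members of $\mathcal H_{\rm G}$ satisfies $H(p,g^2)\le\epsilon$.*

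## 5 Conclusion

UBVI competes well with the best approximation of its own form, but that form can be exponentially less concise than an ordinary mixture. For Gaussian components and thin-shell targets, Theorem 3 gives the exact limiting tradeoff. The two-Gaussian obstruction requires both the square root and the nonnegative weights, and dropping either one removes it. Our lower bounds are asymptotic in $d$, and the matching upper bound uses full covariances. The exact rate for diagonal covariances and the best exponent in the bound $k^{-c}$ remain open.

## A Proofs

Throughout, $Z$ is a standard normal variable independent of everything else, and $\chi_d$ is the density of $Y$ under $\phi_d$. Stirling's formula and Scheffé's lemma give $\chi_d\to\phi$ in $L^1$. Under the two components of $p_d^\star$, the variable $Y$ has the law of $(1\pm\sqrt{2/d})Y_0\pm1$ with $Y_0\sim\chi_d$. This verifies that $p_d^\star$ has profile $P^\star$. We also use that $L^1$ convergence of densities implies $L^2$ convergence of their square roots.

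### A.1 Proof of the UBVI guarantee

**Proof of Proposition 1.** Let $r_n=f-\langle f,\bar g_n\rangle\bar g_n$ and
$$J_n=1-\langle f,\bar g_n\rangle^2=\|r_n\|_2^2=\langle r_n,f\rangle.$$
The sequence $J_n$ is nonincreasing. We first show that
$$J_{n+1}\le J_n-S_n(g_{n+1})^2\qquad\text{whenever }S_n(g_{n+1})>0.\tag{5}$$
This is immediate for $n=0$. For $n\ge1$, put $a=\langle f,\bar g_n\rangle$, $b=\langle f,g_{n+1}\rangle$ and $c=\langle\bar g_n,g_{n+1}\rangle$. The projection of $f$ onto the span of $\bar g_n$ and $g_{n+1}$ is
$$\frac{a-bc}{1-c^2}\,\bar g_n+\frac{b-ac}{1-c^2}\,g_{n+1},$$
and its squared norm is $a^2+S_n(g_{n+1})^2$. The second coefficient is positive because the score is. The first is nonnegative because the exact first step gives $a\ge\langle f,g_1\rangle\ge b$. The normalized projection is therefore feasible in the weight update, which proves (5).

Now fix $g\in\mathcal S_K(\mathcal H)$. Put $\alpha=\langle f,g\rangle$, $J=1-\alpha^2=\|f-\alpha g\|_2^2$ and $\Delta_n=J_n-J$. Then
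$$\langle r_n,\alpha g\rangle\ge J_n-\sqrt{J_nJ}\ge\Delta_n/2.$$
If $\Delta_n>0$, then by (1) some component $h$ of $g$ has $S_n(h)\ge\langle r_n,h\rangle\ge\Delta_n/(2\sqrt K)$. Hence $\Delta_{n+1}\le\Delta_n-\beta\Delta_n^2$ with $\beta=(1-\delta)^2/(4K)$.

If $\Delta_N>0$, this gives $1/\Delta_{n+1}\ge1/\Delta_n+\beta$ for all $n<N$. So in all cases $\Delta_N\le1/(\beta N)$. Take the supremum over $g$. ∎

### A.2 Proof of the limiting error curve

Write
$$\alpha=1-\mathcal E_P(v)^2=\sup\{\langle F,G\rangle_\phi:\ G\in\mathcal C_v,\ \|G\|_\phi\le1\}.$$
Spherical symmetry gives $p_d=\phi_d\cdot(P_d/\chi_d)(Y)$.

**Lemma 9.** *If $d^{-1}\log N_d\to R(v)$, then $\limsup_d A_{N_d}(p_d,\mathcal H_{\rm G})\le\alpha$.*

*Proof.* Take any $g_d\in\mathcal S_{N_d}(\mathcal H_{\rm G})$, and define $G_d(Y)=\mathbb E_{\phi_d}[g_d/\sqrt{\phi_d}\mid Y]$. Then $G_d\chi_d$ is the density of the image of the measure $g_d\sqrt{\phi_d}\,dx$ under $Y$. Also
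$$\|G_d\sqrt{\chi_d}\|_2\le1,\qquad\langle\sqrt{p_d},g_d\rangle=\langle\sqrt{P_d},G_d\sqrt{\chi_d}\rangle.$$
Every subsequence has a further subsequence along which $G_d\sqrt{\chi_d}$ converges weakly in $L^2(\mathbb R)$. Write the limit as $G\sqrt\phi$, so that $\|G\|_\phi\le1$. Along this subsequence, $\langle\sqrt{p_d},g_d\rangle\to\langle F,G\rangle_\phi$, and $\int\psi G_d\chi_d\to\int\psi G\phi$ for every bounded $\psi$. It suffices to show that $G\in\mathcal C_v$.

Apply Lemma 5 to $g_d$, and let $\nu$ be any of the resulting Gaussians, with parameters as in Section 3.2. All estimates below are uniform in this choice. We have $D_2(\nu)\le d(R(v)+o(1))$. By (3), $|m|^2=O(d)$, and so $\sigma=O(1)$. For $X\sim\nu$ and small real $z$,
$$\begin{aligned}\log\mathbb Ee^{izX_j^2}&=-\tfrac12\log(1-2izs_j)+\frac{izm_j^2}{1-2izs_j}\\&=iz(s_j+m_j^2)-z^2(s_j^2+2s_jm_j^2)+O\big(|z|^3(1+m_j^2)\big).\end{aligned}$$
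Set $z=t/\sqrt{2d}$ and sum over coordinates. For each fixed $t$,
$$\mathbb E_\nu e^{itY}=e^{itb-t^2\sigma^2/2}+o(1).$$
Fix $\psi\in C_c^\infty(\mathbb R)$. Fourier inversion and dominated convergence give
$$\mathbb E_\nu\psi(Y)=\mathbb E\psi(b+\sigma Z)+o(1).$$

We may replace $\sigma$ here by $\tilde\sigma=\max(\sigma,v)$. Indeed, if $|b|>d^{1/4}$, the right side is $o(1)$ with either value. If $|b|\le d^{1/4}$, then (4) gives $R(\bar s)\le R(v)+o(1)$. Hence $\sigma\ge\bar s\ge v-o(1)$, and the replacement costs $o(1)$ because $\psi$ is Lipschitz.

Now sum over the components from Lemma 5. The measure $\mu_d=\sum_{j\in J}\omega_j\,\mathcal N(b_j,\tilde\sigma_j^2-v^2)$ has mass at most $1$, does not depend on $\psi$, and satisfies
$$\int\psi\,G_d\chi_d=\int\mathbb E\psi(b+vZ)\,\mu_d(db)+o(1).$$
Pass to a subsequence along which $\mu_d$ converges vaguely to some $\mu\ge0$. The integrand on the right is continuous and vanishes at infinity, so we may take the limit. This gives $G\phi=\mathcal N(0,v^2)*\mu$. ∎

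**Lemma 10.** *If $d^{-1}\log K_d\to R(v)$, then $\liminf_d A_{K_d}(p_d,\mathcal H_{\rm G})\ge\alpha$.*

*Proof.* We show that the lower limit is at least $\langle F,G\rangle_\phi/\|G\|_\phi$ for a dense set of nonzero $G\in\mathcal C_v$.

*Step 1: a dense set.* Given $G\in\mathcal C_v$, the Ornstein–Uhlenbeck averages $G^\rho(y)=\mathbb EG(\rho y+\sqrt{1-\rho^2}Z)$ converge to $G$ in $L^2(\phi)$ as $\rho\uparrow1$. The measure $G^\rho\phi$ is obtained from $G\phi$ by scaling by $\rho$ and convolving with $\mathcal N(0,1-\rho^2)$. It therefore has a Gaussian convolution factor of variance $\rho^2v^2+1-\rho^2>v^2$.

So $G^\rho\phi=\mathcal N(0,u^2)*\mu$ for some $u\in(v,1)$ and some $\mu$ with a continuous density. Multiply that density by compactly supported continuous cutoffs increasing to $1$, and apply dominated convergence. It follows that we may assume
$$G\phi=\mathcal N(0,u^2)*\big(w\cdot\mathcal N(0,1-u^2)\big),\qquad u\in(v,1),$$
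where $w\ge0$ is continuous and compactly supported. In particular, $0\le G\le\|w\|_\infty$.

*Step 2: a continuous mixture.* Draw independent $M\sim\mathcal N(0,(1-u)I_d)$ and $T\sim\mathcal N(0,u-1/d)$. Put $\Theta=M/|M|$ and $L=|M|+T$, and define
$$\nu=\mathcal N\big(L\Theta,\ u(I_d-\Theta\Theta^T)+d^{-1}\Theta\Theta^T\big),\qquad B=\frac{L^2-(1-u)d}{\sqrt{2d}}.$$
Given $(M,T)$, draw $X\sim\nu$. Then $X\mid M\sim\mathcal N(M,uI_d)$, so $X\sim\phi_d$. The variable $L-\sqrt{(1-u)d}$ converges in law to $\mathcal N(0,(1+u)/2)$. Hence $B$ converges in law to $\mathcal N(0,1-u^2)$.

The random function $\xi=w(B)\,\nu/\sqrt{\phi_d}$ is a nonnegative multiple of a member of $\mathcal H_{\rm G}$. By rotation invariance,
$$\mathbb E\xi=\sqrt{\phi_d}\,G_d(Y),\qquad G_d(Y(X))=\mathbb E[w(B)\mid X]\in[0,\|w\|_\infty].$$
Splitting $X$ along $\Theta$ and its orthogonal complement gives $Y(X)=B'+uV$, where
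$$B'=\frac{(L+Z/\sqrt d)^2-(1-u)d}{\sqrt{2d}},\qquad V=\frac{Q-d}{\sqrt{2d}}.$$
Here $Q$ is chi-squared with $d-1$ degrees of freedom and is independent of $(B,B')$. We have $B'-B\to0$ in probability, and the density of $uV$ converges in $L^1$ to $\mathcal N(0,u^2)$.

Now $G_d\chi_d$ is the convolution of that density with the measure $\mathbb E[w(B)\mathbf 1\{B'\in\cdot\}]$. This measure converges weakly to $w\cdot\mathcal N(0,1-u^2)$. Replacing the density of $uV$ by its limit and applying Scheffé's lemma shows that $G_d\chi_d\to G\phi$ in $L^1$. Since $G_d$ and $G$ are uniformly bounded and $\chi_d\to\phi$ in $L^1$, we get $G_d\sqrt{\chi_d}\to G\sqrt\phi$ in $L^2$. Therefore
$$\|\mathbb E\xi\|_2\to\|G\|_\phi,\qquad\langle\sqrt{p_d},\mathbb E\xi\rangle\to\langle F,G\rangle_\phi.\tag{6}$$

*Step 3: sampling.* We use Maurey's argument [14], which plays the role that soft covering plays in [15]. If $w(B)\ne0$, then $L^2=(1-u)d+O(\sqrt d)$. So by (3),
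$$\|\xi\|_2^2=w(B)^2e^{D_2(\nu)}\le e^{dR(u)+O(\sqrt d)}.$$
The average of $K_d$ independent copies of $\xi$ thus has mean squared distance at most $e^{dR(u)+O(\sqrt d)}/K_d$ from $\mathbb E\xi$. This tends to zero because $R(u)<R(v)$. Choose a realization that meets the bound, normalize it, and apply (6). ∎

**Proof of Theorem 3.** Put $K_d=\lfloor N_d/d\rfloor$. By Lemmas 9 and 10, both $A_{N_d}$ and $A_{K_d}$ converge to $\alpha$. Proposition 1 gives
$$A_{K_d}^2-\frac4{(1-\delta)^2d}\le\langle\sqrt{p_d},\bar g_{N_d}\rangle^2\le A_{N_d}^2,$$
so the affinity of UBVI has the same limit. ∎

### A.3 Proofs for the two-Gaussian target

Here $F(y)=\sqrt{P^\star(y)/\phi(y)}=e^{-1/4}\sqrt{\cosh y}$. As in deconvolution theory [16], we compare rates of Fourier decay.

**Lemma 11.** *There is $c_0>0$ such that $\big|\int e^{ity}F(y)\phi(y)\,dy\big|\ge c_0\,t^{-3/2}e^{-\pi t/2}$ for all large $t$.*

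*Proof.* We have $\cosh(x+is)=\cosh x\cos s+i\sinh x\sin s$. So the principal square root of $\cosh z$ is analytic on the strip $0\le\operatorname{Im}z\le3\pi/4$, slit along $i[\pi/2,3\pi/4]$. Its boundary value at $is$ on the slit is $i\sqrt{|\cos s|}$ from the right and $-i\sqrt{|\cos s|}$ from the left. Move the contour to the top of the strip, passing around the slit. This gives
$$\int_{\mathbb R} e^{ity-y^2/2}\sqrt{\cosh y}\,dy=-2\int_{\pi/2}^{3\pi/4}e^{-ts+s^2/2}\sqrt{|\cos s|}\,ds+O(e^{-3\pi t/4}).$$
On the range of integration, $|\cos s|\ge(s-\pi/2)/2$. The claim follows. ∎

**Proof of Theorem 2.** Apply Lemma 5 to $g\in\mathcal S_N(\mathcal H_{\rm prod})$, and let $\nu$ be one of the resulting densities. For large $d$ we have $D_2(\nu)\le(C+1)d$. Both $Y$ and $\phi_d$ are rotation invariant, so we may work in a basis in which $\nu$ factorizes. The divergence $D_2$ is nonnegative and additive over factors. Hence at least $d/2$ factors have divergence at most $2C+2$.

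Let $X,X'$ be independent draws from such a factor. By Cauchy–Schwarz, every Borel set $E\subset\mathbb R^2$ satisfies
$$\Pr\big((X,X')\in E\big)\le e^{2C+2}\Big(\int_E\phi_2\Big)^{1/2}.$$
So there is $\kappa\in(0,1)$, depending only on $C$, such that $\kappa\le|X^2-X'^2|\le1/\kappa$ with probability at least $1/2$. Since $1-\cos x\ge x^2/4$ for $|x|\le1$, we obtain for $|z|\le\kappa$
$$|\mathbb Ee^{izX^2}|^2=\mathbb E\cos\big(z(X^2-X'^2)\big)\le1-\kappa^2z^2/8.$$
Take $z=t/\sqrt{2d}$ and multiply over these factors. For fixed $t$ and large $d$, this gives $|\mathbb E_\nu e^{itY}|\le e^{-\kappa^2t^2/64}$.

The function $T=e^{itY}\sqrt{\phi_d}$ has unit norm, and
$$\Big|\int Tg\Big|\le e^{-\kappa^2t^2/64}+d^{-1/2},\qquad\int T\sqrt{p_d^\star}=\int e^{ity}\sqrt{P_d\chi_d}\to\int e^{ity}F\phi.$$
By Lemma 11, uniformly in $g$,
$$\big\|\sqrt{p_d^\star}-g\big\|_2\ge c_0t^{-3/2}e^{-\pi t/2}-e^{-\kappa^2t^2/64}-o(1).$$
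Fix $t$ so large that the first term exceeds twice the second. ∎

**Proof of Theorem 4.** Fix $\eta\in(0,1)$.

*Lower bound on the error.* If $G\in\mathcal C_v$ and $\|G\|_\phi=1$, then $G\phi$ has mass at most $1$. Hence $|\int e^{ity}G\phi|\le e^{-v^2t^2/2}$. Taking $t=(\pi+\eta)/v^2$ in Lemma 11 gives
$$\|F-G\|_\phi\ge c_0t^{-3/2}e^{-\pi t/2}-e^{-(\pi+\eta)t/2}=\exp\Big(-\frac{\pi(\pi+\eta)+o(1)}{2v^2}\Big).$$

*Upper bound on the error.* Write $\sqrt{\cosh y}=\sqrt2\cosh(y/2)+\Psi(y)$, where
$$\Psi(z)=-\big(\sqrt{\cosh z}+\sqrt2\cosh(z/2)\big)^{-1}.$$
On the strip $|\operatorname{Im}z|\le\pi/2$, the expression in parentheses has real part at least $\cosh(\operatorname{Re}z/2)$. Thus $\Psi$ is continuous and exponentially decaying on the strip, and analytic in its interior. A contour shift gives $\Psi(y)=\int e^{ity}\hat\Psi(t)\,dt$ with $|\hat\Psi(t)|\le C_0e^{-\pi|t|/2}$ for an absolute constant $C_0$.

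Put $s^2=v^2/(1-v^2)$ and $\Omega=(\pi-\eta)/s^2$. Define the real function
$$U(y)=\sqrt2\,e^{-s^2/8}\cosh(y/2)+\int_{-\Omega}^{\Omega}e^{ity+s^2t^2/2}\,\hat\Psi(t)\,dt.$$
The integrand is bounded by $C_0e^{-\eta|t|/2}$, so the integral converges uniformly to $\Psi$ as $v\to0$. Since $\sqrt{\cosh y}\ge\cosh(y/2)\ge1$, it follows that $U>0$ everywhere for small $v$. Moreover, $G(y)=\mathbb EU(y+sZ)$ satisfies
$$\sup_y\big|G(y)-\sqrt{\cosh y}\big|\le\int_{|t|>\Omega}|\hat\Psi(t)|\,dt=O(e^{-\pi\Omega/2}).$$

To see that $G\in\mathcal C_v$, let $B\sim\mathcal N(0,1-v^2)$. Given $B+vZ=y$, the variable $B/(1-v^2)$ has law $\mathcal N(y,s^2)$. Hence $G\phi=\mathcal N(0,v^2)*\mu$ for the finite positive measure
$$\mu(db)=U\big(b/(1-v^2)\big)\,\mathcal N(0,1-v^2)(db).$$
Normalizing $G$ gives $\mathcal E_{P^\star}(v)=O(e^{-\pi\Omega/2})$. Letting $\eta\to0$ in the two bounds proves that $v^2\log\mathcal E_{P^\star}(v)\to-\pi^2/2$.

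*The number of components.* Put $v_\pm=(1\pm\eta)\pi/\sqrt{2\log(1/\epsilon)}$. For small $\epsilon$ we have $\mathcal E_{P^\star}(v_-)<\epsilon<\mathcal E_{P^\star}(v_+)$. Both the best error and the UBVI error are nonincreasing in $N$. So by Theorem 3, for large $d$, both counts lie between $e^{dR(v_+)}$ and $e^{dR(v_-)}$. Finally, use $e^{4R(v)}\sim e^2/(4v^2)$ as $v\to0$, and let $\eta\to0$. ∎

### A.4 Proofs for other families, targets, and weights

For Theorem 6, let $W=[-w,w]$ have standard Gaussian measure $1/d$. Define the count $n(x)=\#\{i:x_i\in W\}$ and the test function
$$\zeta(0)=1,\qquad\zeta(1)=-2,\qquad\zeta(2)=2,\qquad\zeta(j)=0\ \text{ for }j\ge3.$$
If $\Pi$ is Poisson with mean $1$, direct computation gives
$$\mathbb E\zeta(j+\Pi)=2e^{-1}\mathbf 1\{j=2\}\ge0\qquad\text{for every integer }j\ge0.\tag{7}$$

**Lemma 12.** *For every $\epsilon\in(0,1)$ there is $\eta>0$ such that, for large $d$, every log-concave density $\nu$ with $\mathrm{KL}(\nu\|\phi_d)\le\eta d$ satisfies $\mathbb E_\nu\zeta(n)\ge-24\epsilon-4/d$.*

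*Proof.* We use two published facts. Marginals of a log-concave density are log-concave [17], and hence so are the conditional densities of those marginals. Also, log-concave densities that converge in distribution to a continuous density converge to it uniformly [18, Proposition 2].

By the second fact and Pinsker's inequality, there is $\kappa=\kappa(\epsilon)>0$ such that every log-concave density $\xi$ on $\mathbb R$ with $\mathrm{KL}(\xi\|\phi)\le\kappa$ has $|\xi/\phi-1|\le\epsilon$ on $[-1,1]$. In particular,
$$\frac{1-\epsilon}d\le\int_W\xi\le\frac{1+\epsilon}d.\tag{8}$$

Take $\eta=\epsilon\kappa$ and $X\sim\nu$. Let $I$ be the set of coordinates whose marginal has KL divergence from $\phi$ greater than $\kappa$. The marginal divergences sum to at most $\mathrm{KL}(\nu\|\phi_d)$, so $|I|\le\epsilon d$. Order the coordinates so that those in $I$ come first.

For $i\notin I$, let $\theta_i=\Pr(X_i\in W\mid X_{<i})$. Let $E_i$ be the event that the conditional law of $X_i$ given $X_{<i}$ has divergence greater than $\kappa$. The chain rule and Markov's inequality give $\sum_{i\notin I}\Pr(E_i)\le\epsilon d$. By (8), $\mathbb E\theta_i\le(1+\epsilon)/d$, and $\theta_i\ge(1-\epsilon)/d$ outside $E_i$. Therefore
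$$\begin{aligned}\sum_{i\notin I}\mathbb E\big|\theta_i-\tfrac1d\big|&=\sum_{i\notin I}\Big[\mathbb E\big(\theta_i-\tfrac1d\big)+2\,\mathbb E\big(\tfrac1d-\theta_i\big)_+\Big]\\&\le\sum_{i\notin I}\frac{3\epsilon+2\Pr(E_i)}d\le5\epsilon.\end{aligned}$$

We now use the coupling of [19]. With independent auxiliary randomness, alter each indicator $\mathbf 1\{X_i\in W\}$, $i\notin I$, so that its conditional mean given the past is exactly $1/d$. This can be done by changing it with conditional probability $|\theta_i-1/d|$. The altered indicators are i.i.d. and independent of $X_I$. They all agree with the originals except with probability at most $5\epsilon$.

Their sum is binomial. It is within total variation $|I|/d\le\epsilon$ of $\mathrm{Bin}(d,1/d)$, which is within $1/d$ of $\Pi$. So $n(X)$ is within total variation $6\epsilon+1/d$ of $\#\{i\in I:X_i\in W\}+\Pi$, with $\Pi$ independent. Apply (7) and $|\zeta|\le2$. ∎

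**Proof of Theorem 6.** Take $\epsilon=10^{-5}$ and $\eta$ from Lemma 12, and let $N\le e^{\eta d/2}$. Put $T=\zeta(n)\sqrt{\phi_d}$, so that $\|T\|_2\le2$. Jensen's inequality gives $\mathrm{KL}(\nu\|\phi_d)\le D_2(\nu)$. So Lemmas 5 and 12 show that for large $d$,
$$\langle T,g\rangle\ge-24\epsilon-4/d-2d^{-1/2}\qquad\text{for all }g\in\mathcal S_N(\mathcal H_{\rm lc}).\tag{9}$$

It remains to evaluate the test on the target. We have $p_d^\circ=\phi_d\sum_i\beta(x_i)$, where $\beta(x)=e^{-(d^2-1)x^2/2}$ and $\mathbb E\beta(Z)=1/d$. Since $dw\to\sqrt{\pi/2}$, we have $1/3\le\beta\le1$ on $W$ for large $d$.

Let $U_1,U_2$ have the law of $\beta(Z)$ given $Z\in W$. Let $Q$ be a sum of $d-2$ variables with the law of $\beta(Z)$ given $Z\notin W$. Take all of these to be independent. Each summand of $Q$ has mean at most $1/(d-1)$, so $\mathbb EQ\le1$. Adding one or two more such summands under a square root changes its expectation by $O(d^{-1/2})$.

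Under $\phi_d$, $\Pr(n=j)\to e^{-1}/j!$. Conditioning on $n$ therefore gives
$$\begin{aligned}\langle T,\sqrt{p_d^\circ}\rangle&=e^{-1}\,\mathbb E\Big[\sqrt Q-\sqrt{Q+U_1}-\sqrt{Q+U_2}+\sqrt{Q+U_1+U_2}\Big]+o(1)\\&=-\frac1{4e}\,\mathbb E\int_0^{U_1}\!\!\int_0^{U_2}(Q+a+b)^{-3/2}\,da\,db+o(1)\\&\le-\frac{1}{36e}\,\mathbb E(Q+2)^{-3/2}+o(1)\le-\frac{3^{-3/2}}{36e}+o(1).\end{aligned}$$
The last step is Jensen's inequality. For large $d$ the right side is below $-1/600$. Together with (9), this gives $2\|g-\sqrt{p_d^\circ}\|_2\ge10^{-3}$. ∎

**Proof of Proposition 7.** Let $f=\sqrt p$ and start from $u=0$. While some $h\in\mathcal H$ has $\langle f-u,h\rangle>N^{-1/2}$, add $h$ to a list and replace $u$ by the projection of $f$ onto the cone generated by the list. Each step lowers $\|f-u\|_2^2$ by more than $1/N$, so there are fewer than $N$ steps. Projection onto a cone gives $\langle f-u,u\rangle=0$. The final $u$ therefore satisfies
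$$u\ge0,\qquad\|u\|_2\le A_N(p,\mathcal H),\qquad\langle f-u,h\rangle\le N^{-1/2}\ \text{ for all }h\in\mathcal H.$$

Now write
$$f^{\otimes r}-u^{\otimes r}=\sum_{i=1}^r u^{\otimes(i-1)}\otimes(f-u)\otimes f^{\otimes(r-i)}.$$
Let $h$ be a component on the product space. For almost every value $x_{-i}$ of the blocks other than the $i$th, the slice $h(\cdot,x_{-i})$ is a nonnegative multiple of a component on one block. Its inner product with $f-u$ is thus at most $N^{-1/2}\|h(\cdot,x_{-i})\|_2$.

The other factors in the $i$th term are nonnegative and have norm at most $1$. By Cauchy–Schwarz, that term has inner product at most $N^{-1/2}$ with $h$. So by (1), every $g\in\mathcal S_M(\mathcal H)$ satisfies
$$\langle f^{\otimes r},g\rangle\le\|u\|_2^r+r\sqrt{M/N}.\qquad∎$$

**Proof of Proposition 8.** Let $\Delta$ be the probability simplex in $\mathbb R^k$. We claim that the functions $u^a=\prod_ju_j^{a_j}$, for $a\in\Delta$ and with $0^0=1$, span a dense subspace of $C(\Delta)$.

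If not, some nonzero finite signed measure $\mu$ annihilates all of them. Let $\Delta_S$ be the set of points of $\Delta$ with support exactly $S$. Choose $S$ maximal such that $\mu$ restricted to $\Delta_S$ is nonzero. For $a\in\Delta_S$, the function $u^a$ vanishes unless the support of $u$ contains $S$. Hence $\int_{\Delta_S}u^a\,d\mu=0$.

By analytic continuation, this integral also vanishes for complex $(a_j)_{j\in S}$ with positive real parts and sum $1$. Fix the real part $a^0$ and vary the imaginary part. In log-ratio coordinates on $\Delta_S$, the measure $u^{a^0}\mu$ then has zero Fourier transform. This contradicts the choice of $S$ and proves the claim.

By the claim and homogeneity, there are finitely many $c_\ell\in\mathbb R$ and $a^{(\ell)}\in\Delta$, depending only on $k$ and $\epsilon$, such that
$$\Big|\,|u|_2-\sum_\ell c_\ell\,u^{a^{(\ell)}}\Big|\le\frac{\epsilon}{2\sqrt k}\,|u|_1\le\frac\epsilon2\,|u|_2\qquad\text{for all }u\in[0,\infty)^k.$$
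Given a Gaussian mixture $p=\sum_jw_j\xi_j$, substitute $u_j=\sqrt{w_j\xi_j(x)}$. Then $|u|_2=\sqrt p$, and each $u^{a^{(\ell)}}$ is a multiple of a member of $\mathcal H_{\rm G}$. The resulting combination is nonnegative and lies within $\epsilon/2$ of $\sqrt p$ in $L^2$. Normalizing it at most doubles this distance. ∎
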